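\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\KL}{\mathbf{KL}}
\newcommand{\pen}{\mathbf{pen}}
\newcommand{\crit}{\mathbf{crit}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Risk}{\mathcal{R}}

\title{Oracle Inequalities without Assignment Cost for Mixtures of Different-sized Categorical Data Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $L$ independent samples on $B$ categories, of arbitrary sizes adding up to $n$, and estimate their distributions by means of mixtures. The oracle inequality of Derman and Le Pennec bounds the total Kullback-Leibler risk by a bias, a term of order $KB\log n$, and a cost $L\log K$ for assigning the samples to $K$ clusters. We replace the bias and the assignment cost by the actual risk of the best leave-one-out mixture rule. The remainder is $KB$ up to logarithmic factors, uniformly in the sample sizes and whatever the true distributions. An aggregated estimator attains this oracle risk with constant one, up to an arbitrarily small fraction of the bias of badly fitted samples. It also satisfies the original inequality, with smaller and explicit constants. The proof rests on a switching lemma, which shows that the log-likelihood of a mixture is nearly a polynomial of polylogarithmic degree.
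\end{abstract}

\section{Introduction}
\subsection{Motivation}

Consider independent vectors $X_1,\ldots,X_L$, where $X_l$ is made of $n_l$ independent draws from an unknown distribution $s_l$ on $B$ categories. One may think of $L$ documents written with a dictionary of $B$ words. Put $n=\sum_l n_l$ and measure an estimator $\widehat s=(\widehat s_1,\ldots,\widehat s_L)$ by its total risk
\[
\Risk(\widehat s)=E\sum_{l=1}^L n_l\KL(s_l,\widehat s_l).
\]
\citet{DL} fit a multinomial mixture by penalized likelihood and give each vector its most likely component. For any $C_1>1$, their main result (Theorem 2.2 there) bounds the risk of this procedure by
\begin{equation}\label{eq:DL}
C_1\inf_K\Big\{\inf_{f,(k_l)}\sum_{l}n_l\KL(s_l,f_{k_l})+\lambda_0'\big(\mu_nKB+L\log K+K\log2\big)\Big\}+C_2 .
\end{equation}
The components $f_1,\ldots,f_K$ are bounded from below, $\mu_n\geq1+\log n$, and the proof takes $\lambda_0'>1$.

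The weak point of \eqref{eq:DL} is the assignment cost $L\log K$. It dominates in large corpora, and it is of order $n$ when the lengths are bounded and $K\geq2$. Terms of this kind are unavoidable in the worst case, as \citet{GLMZ} show for clustered matrices under squared loss. However, \eqref{eq:DL} charges this cost even when the labels are easy to guess. Since it also enters the penalty, it can make the procedure inconsistent (Section~\ref{sec:separated}).

The usual refinements of model selection do not remove it. \citet{BT} bound the error on the joint density of a vector, which is a different target from the $s_l$. Progressive mixtures \citep{Bar,Yan,Cat} give leading constant one, but still pay for each label; see \citet{JVR} for a recent bound of this form.

The compound decision theory of \citet{Rob} suggests a finer benchmark, namely the risk of a statistician who is handed the best mixture. Fast rates against such oracles are known for Gaussian and Poisson data under squared loss \citep{JZ,PW,CW}. These results rely on bounded or light-tailed parameters, and multivariate versions lose factors that grow with the dimension and with the size of the parameters; see for instance \citet[Lemma B.5]{FF}. Here such factors would be powers of $B$ and of the $n_l$.

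The closest works in method minimize an estimate of the risk. \citet{GIKL} do so for Gaussian data. They obtain nearly parametric regret when the prior is well specified, and fast oracle inequalities under misspecification for Gaussian working priors. \citet{CL} treat binomial counts of unequal but bounded sizes, for a two-parameter family of linear shrinkage rules. We know of no bound against general mixture rules, for arbitrary $s_l$ and $n_l$, with a remainder nearly proportional to the number of parameters.

\subsection{Results}

We prove such a bound. Let $R(\theta)$ be the total risk of the posterior mean of $s_l$ under a mixture $\theta$, given all but one of the entries of $X_l$. Theorem~\ref{thm:select} shows that pseudo-likelihood, with a penalty free of $L\log K$, selects a mixture whose risk is at most $(1+\epsilon)R(\theta)$ plus $KB$ times logarithms.

Our main result is Theorem~\ref{thm:main}. It gives one estimator for which the factor in front of $R(\theta)$ is exactly one, with a fraction $\epsilon$ of the bias being charged only on badly fitted vectors. The same estimator satisfies \eqref{eq:DL} with $\lambda_0'=C_2=1$ and without any lower bound on the components. The guarantee is therefore never worse than \eqref{eq:DL}, and it can be polylogarithmic when \eqref{eq:DL} is of order $n$. Section~\ref{sec:corpus} shows that the order $KB$ is necessary and that the oracle cannot in general be given the last entry.

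The difficulty is that the $n_l$ terms of a pseudo-likelihood are dependent, so that a direct variance bound loses a factor $n_l$. Proposition~\ref{prop:degree} reduces this factor to a power of a logarithm. Its proof borrows the random restrictions and the switching recursion of \citet{Has} and \citet{LMN}, together with the use of zero-free regions of partition functions \citep{Bav}. Pseudo-likelihood is due to \citet{Bes}, and our aggregation step is a variant of $Q$-aggregation \citep{Rig,DRZ,Bel}.

\section{Model Selection Criterion}
\subsection{Framework and notations}

Let $B\geq2$ and $n_l\geq1$. We write $X_l=(X_l^1,\ldots,X_l^{n_l})$, and $X_l^{-i}$ for this vector without its $i$th entry. The distributions $s_l$ are fixed and arbitrary. We set $h^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$.

Fix $\epsilon\in(0,1]$ and $\tau\geq\log(2nB/\epsilon)$. As in \citet{DL}, let $\mathcal F$ be the set of distributions whose $B$ entries are at least $e^{-\tau}$. For $1\leq K\leq L$, let $\Theta_K$ be the set of mixtures $\theta=(\pi,f)$ with $f_1,\ldots,f_K\in\mathcal F$ and proportions $\pi_k\geq e^{-\tau}$. For a string $x$ of any length, put
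\[
P_\theta(x)=\sum_{k=1}^K\pi_k\prod_if_k(x^i),\qquad p^\theta(y\mid x)=\frac{P_\theta(x,y)}{P_\theta(x)} .
\]
Thus $p^\theta(\cdot\mid x)$ is the average of the $f_k$ under the posterior cluster probabilities. The oracle risk of $\theta$ and its bias on vector $l$ are
\[
R(\theta)=\sum_{l=1}^Ln_lE\,\KL\big(s_l,p^\theta(\cdot\mid X_l^1,\ldots,X_l^{n_l-1})\big),
\qquad b_l(\theta)=n_l\min_k\KL(s_l,f_k).
\]
The bias term of \eqref{eq:DL} is the infimum of $\sum_lb_l(\theta)$.

\subsection{Pseudo-likelihood estimation}

Write $p^\theta_{l,i}=p^\theta(\cdot\mid X_l^{-i})$. Our contrast is
\begin{equation}\label{eq:contrast}
\gamma(\theta)=-\sum_{l=1}^L\sum_{i=1}^{n_l}\log p^\theta_{l,i}(X_l^i).
\end{equation}
Its expectation is $R(\theta)$ plus a constant. We minimize it over a grid. Cut $[-\tau,0]^{K(B+1)}$ into $\lceil4n^2\tau\rceil^{K(B+1)}$ equal cubes. For each cube containing the vector $(\log\pi,\log f)$ of some $\theta\in\Theta_K$, keep one such $\theta$, and call $\Theta_K^\circ$ the resulting set. Given a constant $A$, define for $\theta\in\Theta^\circ_K$
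\[
\pen(\theta)=\pen(K)=\frac{(A\tau)^{15}}{\epsilon^4}\,KB .
\]

\subsection{Model selection theorem}

\begin{theorem}\label{thm:select}
There is an absolute constant $A_0$ such that the following holds for $A\geq A_0$. Let $\widehat\theta$ minimize $\gamma+\pen$ over $\bigcup_{K\leq L}\Theta_K^\circ$, and let $\widetilde s_l=n_l^{-1}\sum_ip^{\widehat\theta}_{l,i}$. For all $s_1,\ldots,s_L$,
\[
\Risk(\widetilde s)\leq(1+\epsilon)\min_{K\leq L}\Big\{\inf_{\theta\in\Theta_K}R(\theta)+\pen(K)\Big\}+4 .
\]
\end{theorem}

This procedure returns a number of clusters and a single mixture. The assignment cost appears neither in the penalty nor in the bound. Uncertainty about the labels is paid for only to the extent that it affects the oracle.

\subsection{Aggregation theorem}

When clusters overlap, $R(\theta)$ may be of order $L$, and the factor $1+\epsilon$ is then expensive. Aggregation removes it.

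We first add one candidate, denoted by $0$. Let $Q$ be the law of the data obtained by drawing $K\geq1$ with probability $2^{-K}$, then $K$ components uniformly on the simplex and $L$ labels uniformly in $\{1,\ldots,K\}$, all independently. Let $p^0_{l,i}$ be the conditional law under $Q$ of $X_l^i$ given $X_1,\ldots,X_{l-1}$ and $X_l^1,\ldots,X_l^{i-1}$. This is an average of add-one estimators, so its entries are at least $1/(n+B)$ and it belongs to $\mathcal F$. Define $\gamma(0)$ by \eqref{eq:contrast}, and set $\pen(0)=0$ and $\mathcal C=\{0\}\cup\bigcup_{K\leq L}\Theta_K^\circ$.

With $\kappa=\epsilon/(A\tau)^2$, define for $\theta,\theta'\in\mathcal C$
\[
W(\theta,\theta')=\sum_{l,i}\bigg\{\frac12h^2\big(p^\theta_{l,i},p^{\theta'}_{l,i}\big)+\kappa\log^2\frac{p^\theta_{l,i}(X_l^i)}{p^{\theta'}_{l,i}(X_l^i)}\bigg\}.
\]
Let $\widehat w$ minimize, over probability vectors $w$ on $\mathcal C$,
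\[
\crit(w)=\sum_\theta w_\theta\{\gamma(\theta)+\pen(\theta)\}-\frac12\sum_{\theta,\theta'}w_\theta w_{\theta'}W(\theta,\theta').
\]
Let $g_{l,i}$ be the distribution proportional to $\big(\sum_\theta\widehat w_\theta(p^\theta_{l,i})^{1/2}\big)^2$. Our estimator is $\widehat s_l=n_l^{-1}\sum_ig_{l,i}$.

\begin{theorem}\label{thm:main}
There is an absolute constant $A_0$ such that, for $A\geq A_0$ and all $s_1,\ldots,s_L$, the estimator $\widehat s$ satisfies both
\begin{equation}\label{eq:main}
\Risk(\widehat s)\leq\min_{K\leq L}\inf_{\theta\in\Theta_K}\Big\{R(\theta)+\epsilon\sum_{l=1}^L\big(b_l(\theta)-\tau^3\big)_++\pen(K)\Big\}+2
\end{equation}
and
\begin{equation}\label{eq:safe}
\Risk(\widehat s)\leq(1+\epsilon)\inf_{K\geq1}\Big\{\inf_{f,(k_l)}\sum_{l=1}^Ln_l\KL(s_l,f_{k_l})+L\log K+KB\log(n+1)\Big\}+1 .
\end{equation}
In \eqref{eq:safe}, $f_1,\ldots,f_K$ range over all distributions on $B$ categories.
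\end{theorem}

Inequality \eqref{eq:safe} implies the bound \eqref{eq:DL}. Taken alone, it could be obtained from a classical progressive mixture. The new content is \eqref{eq:main}, and the fact that one estimator achieves both.

The middle term of \eqref{eq:main} vanishes when every $s_l$ is within divergence $\tau^3/n_l$ of some component. Since $b_l(\theta)\leq n_l\tau$, it also vanishes for every $\theta$ and every truth when $\max_ln_l\leq\tau^2$.

\section{Model Selection on a clustered corpus}\label{sec:corpus}

In this section $A=A_0$, $\epsilon=1$ and $\tau=7\log(2nB)$, and $C$ is an absolute constant. The true components may have zero entries.

\subsection{Random labels}

Suppose that $s_l=f_{Z_l}$, where the labels $Z_l$ are independent with law $\pi$, and $\theta=(\pi,f)$ is any mixture with $K\leq L$ components. Let $R^\star$ be the average of $R(\theta)$ over the labels. It is the Bayes risk of a statistician who knows $\theta$ and sees $n_l-1$ entries of each vector.

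\begin{corollary}\label{cor:random}
Averaging over the labels, $E\,\Risk(\widehat s)\leq R^\star+CKB\log^{15}(2nB)$. Moreover
\begin{equation}\label{eq:bayes}
R^\star\leq\sum_{l=1}^L\min\Big\{\sum_k\pi_k\log\frac1{\pi_k},\ 2\sum_{k\neq k'}\sqrt{\pi_k\pi_{k'}}\,e^{-\lfloor n_l/2\rfloor h^2(f_k,f_{k'})/2}\Big\}.
\end{equation}
\end{corollary}

Neither separation nor identifiability is required.

\subsection{Separated clusters}\label{sec:separated}

\begin{corollary}\label{cor:separated}
Suppose that the fixed distributions $s_l$ take $K$ values, with pairwise $h^2$ at least $\delta$. Then
\[
\Risk(\widehat s)\leq K\sum_ln_le^{-(n_l-1)\delta/2}+CKB\log^{15}(2nB).
\]
\end{corollary}

The first term is at most one when all $n_l\geq1+4\delta^{-1}\log n$, and $L$ then matters only through logarithms.

The gain concerns the estimators as well as the bounds. Take $B=2$ and $n_l=2$, with half of the $s_l$ equal to $(1,0)$ and half to $(0,1)$. The minimal negative log-likelihood is $2L\log2$ for $K=1$, and at least $L\log2$ for any $K$. The penalty in \eqref{eq:DL} increases by more than $L\log2$ from $K=1$ to any $K\geq2$. The criterion of \citet{DL} is therefore minimized at $K=1$, which gives a risk of at least $n\log2$. On the other hand, the equal mixture of $(1-e^{-\tau},e^{-\tau})$ and $(e^{-\tau},1-e^{-\tau})$ has $R(\theta)\leq-n\log(1-2e^{-\tau})\leq1$ and $b_l(\theta)\leq1$. Both of our estimators thus have risk $O(\log^{15}n)$.

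\subsection{Lower bounds}

\begin{proposition}\label{prop:lower}
(a) Let $L=K$ and $n_l=m\geq\max(B,2\cdot10^5K^2)$. For every estimator $\check s$, there exist $s_1,\ldots,s_L$ and $\theta\in\Theta_K$ such that $\max_lb_l(\theta)\leq1$ and $\Risk(\check s)\geq R(\theta)+KB/25$.

(b) Let $B=2$ and $n_l=1$, with random labels. There are two mixtures with at most two components under which the posterior mean given the whole vector has zero risk, while every estimator has average risk at least $3L/16$ under one of them.
\end{proposition}

By (a), the remainder in \eqref{eq:main} is optimal up to logarithmic factors. By (b), no such inequality holds for all lengths if the oracle sees the last entry.

\section{Discussion}

Not knowing the mixture costs, up to logarithms, only its number of parameters. This holds for arbitrary lengths, and under misspecification in the sense of \eqref{eq:main}.

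Our estimators differ from that of \citet{DL}: they use pseudo-likelihood and posterior averages in place of likelihood and hard assignments. The example of Section~\ref{sec:separated} shows that some change is needed. The results are statistical only. The criteria involve exponentially many candidates, and neither $A_0$ nor the exponent $15$ is meant for practical calibration. We do not know the correct power of the logarithm, nor whether the middle term of \eqref{eq:main} can be removed for long vectors.

\appendix
\section{Supplementary material}

\subsection{Preliminary}

\paragraph{Constants.} The letter $C$ denotes absolute constants that do not depend on $A$. Put
\begin{gather*}
\Lambda=A\tau,\qquad\alpha=\frac\epsilon\Lambda,\qquad\kappa=\frac{\epsilon}{\Lambda^2},\qquad M=\frac{\Lambda^4}{\epsilon^2},\qquad\eta=\frac{\epsilon^4}{\Lambda^{14}},\\
j=\lceil\Lambda\rceil,\qquad d=\lceil3\cdot10^9Mj^4\log(2j)\rceil,\qquad M_1=33jdM .
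\end{gather*}
Then $\kappa\alpha M=\Lambda$ and $\eta\,\pen(K)=KB\Lambda$. Since $\tau\geq1$, the four quantities
\begin{equation}\label{eq:small}
\alpha\tau=\frac\epsilon A,\qquad\frac{\kappa\tau}\alpha=\frac1A,\qquad\eta M_1\leq\frac{C\log\Lambda}\Lambda,\qquad\frac{\eta d}\kappa\leq\frac{C\log\Lambda}{\Lambda^4}
\end{equation}
are as small as we wish for large $A$. We use this without further comment.

The letter $\zeta$ denotes any number with $|\zeta|\leq C\Lambda^Ce^{C\tau-\Lambda/C}$, and may change at each occurrence. Because $n$, $B$ and $1/\epsilon$ are at most $e^\tau$, such a bound survives square roots and multiplication by fixed powers of $n$, $B$ and the parameters above. As $A\to\infty$, $\zeta\to0$ uniformly in everything else.

\paragraph{Rules.} Until Section~\ref{sec:proofs} we consider one vector $X=X_l$, with $s=s_l$ and $m=n_l$, conditionally on $X_1,\ldots,X_{l-1}$. Let $E_i$ be integration over $X^i$ and $D_i=\mathrm{Id}-E_i$. Let $E_s$ denote the mean of a function of one category under $s$.

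A \emph{rule} is a family $(p_i)_{i\leq m}$ in which $p_i\in\mathcal F$ is a function of $X^{-i}$. It is \emph{predictable} if $p_i$ depends only on $X^1,\ldots,X^{i-1}$. Every candidate defines a rule, and that of candidate $0$ is predictable. With $\bar s=\max(s,e^{-\tau})$, we attach to a rule the quantities
\[
v_i=\log(p_i/\bar s),\qquad a_i=v_i(X^i),\qquad V=\sum_i\KL(s,p_i),\qquad N=\sum_iD_ia_i,
\]
and the squared norms $|a|^2=\sum_ia_i^2$ and $|v|^2=\sum_iE_sv_i^2$. The functions $v_i$ take values in $[-\tau,\tau]$, so all these variables are bounded by $Cm\tau^2$. Changing them on an event of probability $\zeta$ therefore changes their first two moments by $\zeta$. We have
\begin{equation}\label{eq:VN}
V-N=-\sum_ia_i-c_0,\qquad c_0=mE_s\log(\bar s/s)\in[0,mBe^{-\tau}]\subset[0,1].
\end{equation}
Hence $V-N$ equals $-\sum_i\log p_i(X^i)$ up to a term common to all rules.

For $p\in\mathcal F$ we shall use the standard comparisons
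\begin{equation}\label{eq:compare}
E_s\log^2(p/\bar s)\leq3\tau\KL(s,p),\qquad h^2(s,p)\leq\KL(s,p)\leq C\tau h^2(s,p).
\end{equation}
To check them, put $t=\log(s/p)\leq\tau$. Then $|\log(p/\bar s)|\leq|t|$, $\KL(s,p)=E_s(e^{-t}-1+t)+p\{s=0\}$ and $h^2(s,p)=E_s(1-e^{-t/2})^2+p\{s=0\}$. For $t\leq\tau$, we have $t^2\leq(2+\tau)(e^{-t}-1+t)$ and $(1-e^{-t/2})^2\leq e^{-t}-1+t\leq C\tau(1-e^{-t/2})^2$.

\begin{lemma}\label{lem:martingale}
Take a predictable rule and indicators $\chi_i$ depending only on $X^1,\ldots,X^{i-1}$. Define $N^\chi,V^\chi,a^\chi,v^\chi$ by multiplying the $i$th term or entry by $\chi_i$. Both variables
\[
U^\chi_\pm=\pm N^\chi+100\kappa\big(|a^\chi|^2+|v^\chi|^2\big)-\alpha V^\chi
\]
satisfy $E\exp(\kappa U_\pm^\chi)\leq1$. Their maximum $U^\chi$ satisfies $E\exp(\kappa U^\chi)\leq2$.
\end{lemma}

\begin{proof}
The variable $\xi=\pm\kappa D_ia_i+100\kappa^2(a_i^2+E_sv_i^2)$ is bounded by one. By \eqref{eq:compare},
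\[
E_ie^\xi\leq1+E_i\xi+E_i\xi^2\leq1+C\kappa^2E_sv_i^2\leq e^{\kappa\alpha\KL(s,p_i)}.
\]
It remains to integrate $X^m,\ldots,X^1$ in turn.
\end{proof}

\paragraph{Degrees.} We recall the Efron-Stein decomposition \citep[Chapter 8]{OD}. Every function of $X$ is an orthogonal sum $F=\sum_{S\subset\{1,\ldots,m\}}F^{=S}$, where $F^{=S}$ depends only on $(X^i)_{i\in S}$ and $D_iF^{=S}=\mathbf 1_{i\in S}F^{=S}$. We write $F^{\leq d}$ and $F^{>d}$ for the sums over $|S|\leq d$ and $|S|>d$, and $\|F\|^2=EF^2$. The operator $\mathcal L=\sum_iD_i$ multiplies $F^{=S}$ by $|S|$. The operator $e^{-t\mathcal L}$ resamples each entry with probability $1-e^{-t}$ and averages, so it contracts the supremum norm.

\subsection{Low degree of the log-likelihood}

The next bound involves neither the number of components nor their proportions.

\begin{proposition}\label{prop:degree}
Let $b_0\geq1$, and let $F=\log\sum_k\pi_k\prod_if_k(X^i)$ for a finite mixture with $f_k\in\mathcal F$ and $m\KL(s,f_k)\leq b_0$ for all $k$. For all integers $j\geq2$ and $d\geq10^9b_0j^4\log(2j)$,
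\[
\|F^{>d}\|^2\leq32\,\omega^28^{-j},\qquad\text{where }\omega=m\tau+1 .
\]
\end{proposition}

\begin{proof}
Let $d_0=10^9b_0j^4$. If $m\leq d_0$, then $F^{>d}=0$. Otherwise put $t=\lceil m/d_0\rceil\leq2m/d_0$, and fix disjoint blocks $T_1,\ldots,T_j\subset\{1,\ldots,m\}$ of size $t$. Let $\ell_{k,r}=\prod_{i\in T_r}(f_k/s)(X^i)$. By Pinsker's inequality,
\[
E|\ell_{k,r}-1|\leq(2tb_0/m)^{1/2}\leq\beta:=\frac1{12800j^2}.
\]
For a probability vector $u$ on the components and a nonempty $I\subset\{1,\ldots,j\}$, define
\[
\Delta_u(I)=\sum_{J\subset I}(-1)^{|I\setminus J|}\log\sum_ku_k\prod_{r\in J}\ell_{k,r},\qquad c_q=\sup_{u,\ |I|=q}E|\Delta_u(I)| .
\]
Since $\ell_{k,r}\geq e^{-m\tau}$ and $\log x\leq x-1$, we have $c_1\leq\omega$. When $|I|\geq2$, the factors involving $s$ cancel in the alternating sum, so that
\begin{equation}\label{eq:crude}
|\Delta_u(I)|\leq2^{|I|}\omega .
\end{equation}

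\emph{Step 1: the switching recursion.} We show that $c_q\leq16^{1-q}\omega$. Let $|I|=q\geq2$ and expand
\[
\Pi(z)=\sum_ku_k\prod_{r\in I}\{1+z_r(\ell_{k,r}-1)\}=1+\sum_{\emptyset\neq J\subset I}\mu_J\prod_{r\in J}z_r .
\]
The coefficient $\mu_J=\sum_ku_k\prod_{r\in J}(\ell_{k,r}-1)$ depends only on the blocks in $J$, and $E|\mu_J|\leq\beta^{|J|}$ by independence. Thus the event $\mathcal E_J=\{|\mu_J|>(100j)^{-|J|}\}$ has probability at most $(100j\beta)^{|J|}$.

Suppose that no $\mathcal E_J$ occurs. On the complex polydisc $\max_r|z_r|\leq33$, we have $|\Pi-1|\leq e^{0.33}-1<1/2$. Hence $\log\Pi$ is analytic and bounded by one there. Now $\Delta_u(I)$ is the integral over $[0,1]^I$ of the mixed derivative $(\prod_{r\in I}\partial_r)\log\Pi$. Cauchy's estimate with radius $32$ gives $|\Delta_u(I)|\leq32^{-q}$.

On $\mathcal E_I$ we use \eqref{eq:crude}. On $\mathcal E_J$ with $J\neq I$, we use the identity
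\[
\Delta_u(I)=\sum_{J'\subset J}(-1)^{|J\setminus J'|}\Delta_{u^{J'}}(I\setminus J),\qquad u_k^{J'}\propto u_k\prod_{r\in J'}\ell_{k,r}.
\]
The normalizing constants cancel because $I\setminus J$ is nonempty. Given the blocks in $J$, the event $\mathcal E_J$ and the vectors $u^{J'}$ are fixed, and the conditional mean of $|\Delta_u(I)|$ is at most $2^{|J|}c_{q-|J|}$.

There are at most $j^p$ sets $J$ of size $p$, and $200j^2\beta=1/64$. Therefore
\[
c_q\leq32^{-q}+\sum_{p=1}^{q-1}64^{-p}c_{q-p}+64^{-q}\omega .
\]
By induction, the right side is at most $16^{1-q}\omega(1/16+1/3+1/16)$, which proves the claim. Together with \eqref{eq:crude}, this gives $E\Delta_u(\{1,\ldots,j\})^2\leq16\omega^28^{-j}$ for every $u$.

\emph{Step 2: random blocks.} Let $\mathcal D=\prod_{r\leq j}(\mathrm{Id}-\prod_{i\in T_r}E_i)$. This is the orthogonal projection that keeps the terms $F^{=S}$ for which $S$ meets every block. It annihilates any function that does not depend on one of the blocks.

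Take for $u$ the posterior given the entries outside the blocks. The difference $F-\Delta_u(\{1,\ldots,j\})$ is a sum of functions annihilated by $\mathcal D$. Applying Step 1 conditionally on the outside entries, we get
\[
\sum_{S\text{ meeting every block}}\|F^{=S}\|^2=\|\mathcal DF\|^2\leq16\omega^28^{-j}.
\]
Now draw the disjoint blocks uniformly at random. A set with $|S|>d$ misses a given block with probability at most $(1-|S|/m)^t\leq e^{-d/d_0}\leq1/(2j)$. It therefore meets all blocks with probability at least $1/2$. Averaging the last display ends the proof.
\end{proof}

\subsection{Single vector deviation bounds}

We now replace each rule by a bounded surrogate. The surrogate depends on $s$ and is used only in the analysis.

\begin{proposition}\label{prop:single}
To each $\theta\in\mathcal C$ one can attach a random triple $(\tilde N_\theta,\tilde a_\theta,\tilde v_\theta)$ with the following properties, where $\rho_\theta=|a_\theta-\tilde a_\theta|^2+|v_\theta-\tilde v_\theta|^2$.

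(a) For all $\theta,\theta'\in\mathcal C$, each of the variables
\begin{align*}
\Xi_1(\theta)&=N_\theta-\tilde N_\theta+36\kappa\rho_\theta-20\alpha(V_\theta-M/4)_+,\\
\Xi_2(\theta,\theta')&=\tilde N_\theta-\tilde N_{\theta'}-\tfrac\kappa3|\tilde a_\theta-\tilde a_{\theta'}|^2,\\
\Xi_3(\theta,\theta')&=3\kappa|\tilde a_\theta-\tilde a_{\theta'}|^2-6\kappa|\tilde v_\theta-\tilde v_{\theta'}|^2
\end{align*}
satisfies $Ee^{3\eta\Xi}\leq1+\zeta$. This also holds for $\theta'=\emptyset$, a symbol to which we attach the zero triple.

(b) $E\tilde N_\theta=\zeta$, $|\tilde v_\theta|\leq|v_\theta|$ and $\rho_\theta\leq|a_\theta|^2+|v_\theta|^2$.

(c) Let $\theta\neq0$ and $b=b_l(\theta)$. Outside an event of probability $\zeta$, we have $V_\theta\leq2b+4\alpha M$, and also $\rho_\theta=0$ if $b\leq M$.
\end{proposition}

We drop the index $\theta$ when only one candidate is involved. In each case the triple will be $\mathbf 1_\Omega(N',a',v')$, where $\pr(\Omega^c)=\zeta$ and $(N',a',v')$ is the original triple, a stopped version of it, or zero. As $EN'=0$, property (b) is then immediate. We shall also ensure that
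\begin{equation}\label{eq:bounded}
|\tilde N|\leq M_1,\qquad\kappa\big(|\tilde a|^2+|\tilde v|^2\big)\leq M_1 .
\end{equation}

\subsubsection{The predictable candidate}

For $\theta=0$, let $\chi_i$ be the indicator of $\sum_{r\leq i}\KL(s,p_r)\leq M$. Take $(N',a',v')=(N^\chi,a^\chi,v^\chi)$ and $\Omega=\{U^\chi\leq\alpha M\}$. Lemma~\ref{lem:martingale} gives $\pr(\Omega^c)\leq2e^{-\Lambda}$, and \eqref{eq:bounded} follows from $V^\chi\leq M$.

If some $\chi_i$ vanishes, then $V^\chi\geq M-\tau\geq M/4$. Hence $V^{1-\chi}\leq(V-M/4)_+$ in all cases, and $\Xi_1\leq U_+^{1-\chi}$ on $\Omega$. On $\Omega^c$ we have $\Xi_1\leq U^{1}+\alpha M$, where the superscript $1$ means that all indicators equal one. By Lemma~\ref{lem:martingale} and the inequalities of Jensen and Cauchy-Schwarz,
\[
Ee^{3\eta\Xi_1}\leq1+C\,\pr(\Omega^c)^{1/2}=1+\zeta .
\]

\subsubsection{Mixture candidates}

Let $\theta=(\pi,f)\in\Theta_K^\circ$. Denote by $N_k$ and $a_k$ the quantities attached to the constant rule $f_k$. Put $b^{(k)}=m\KL(s,f_k)$ and $Y_k=b^{(k)}-N_k$, so that $b=\min_kb^{(k)}$. Let $U$ be the maximum of zero and of the $K$ variables $U^1$ given by Lemma~\ref{lem:martingale} for these rules. Then $Ee^{\kappa U}\leq3K$, so $\pr(U>\alpha M)=\zeta$, and
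\begin{equation}\label{eq:atoms}
|Y_k-b^{(k)}|+100\kappa|a_k|^2\leq\alpha b^{(k)}+U\qquad\text{for all }k.
\end{equation}

By \eqref{eq:VN}, the posterior given $X$ is $u_k\propto\pi_ke^{-Y_k}$. The posterior given $X^{-i}$ has the same form, with $\pi$ replaced by the probability vector proportional to $\pi_k/f_k(X^i)$, whose entries are at least $e^{-2\tau}$. If $\pi'\geq e^{-2\tau}$ is a probability vector and $u'_k\propto\pi'_ke^{-Y_k}$, then
\[
\sum_ku_k'Y_k=-\log\sum_k\pi'_ke^{-Y_k}-\KL(u',\pi')\leq\min_kY_k+2\tau .
\]
By \eqref{eq:atoms}, this gives $(1-\alpha)\sum_ku_k'b^{(k)}\leq(1+\alpha)b+2U+2\tau$. The convexity of $\KL$ then yields
\begin{equation}\label{eq:V}
\max\Big(V,\ \sum_ku_kb^{(k)}\Big)\leq(1+3\alpha)b+3U+3\tau .
\end{equation}
This proves the first claim of (c).

Next, $a_i=-\log\sum_ku_ke^{-a_{k,i}}$. Let $\bar a=\sum_ku_ka_k$. Jensen's inequality and $f_k\in\mathcal F$ show that $0\leq\bar a_i-a_i\leq\tau$. With $G=\sum_i(\bar a_i-a_i)$, equations \eqref{eq:VN} and \eqref{eq:atoms} give
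\begin{equation}\label{eq:N}
N=V-\sum_ku_kY_k-G\leq V-(1-\alpha)b+U-G .
\end{equation}
We also have $|a|^2\leq2\sum_ku_k|a_k|^2+2\tau G$ and $|v|^2\leq3\tau V$. By \eqref{eq:atoms} and \eqref{eq:V},
\begin{equation}\label{eq:squares}
36\kappa\big(|a|^2+|v|^2\big)\leq G+U+\alpha\sum_ku_kb^{(k)}+\alpha V\leq G+4\alpha b+2U+\tau .
\end{equation}
The term $G$ cancels when the last two displays are added:
\begin{equation}\label{eq:Psi}
N+36\kappa\big(|a|^2+|v|^2\big)\leq V-(1-5\alpha)b+3U+\tau .
\end{equation}

\emph{Case $b>M$.} Take the zero triple. Since $(V-M/4)_+\geq V-b/4$, inequalities \eqref{eq:Psi} and \eqref{eq:V} give
\[
\Xi_1\leq(1-20\alpha)V-(1-10\alpha)b+3U+\tau\leq-7\alpha b+6U+4\tau\leq6(U-\alpha M).
\]

\emph{Case $b\leq M$.} Take $(N',a',v')=(N,a,v)$ and $\Omega=\{U\leq\alpha M,\ |N|\leq M_1\}$. On $\Omega$, \eqref{eq:N} and \eqref{eq:V} give $G\leq2M_1$, so \eqref{eq:bounded} follows from \eqref{eq:squares}. We must prove that $\pr(\Omega^c)=\zeta$.

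Let $F=\log\sum_k\pi_k\exp(\sum_ia_{k,i})$. The difference $F-a_i$ does not depend on $X^i$. Hence $D_ia_i=D_iF$ and $N=\mathcal LF$. Define $F_0$ like $F$, keeping only the indices $k$ with $b^{(k)}\leq3M$. Both functions are bounded by $(m+1)\tau$.

On $\{U\leq\alpha M\}$, inequality \eqref{eq:atoms} shows that $\min_kY_k\in[-\alpha M,(1+2\alpha)M]$. It also shows that every discarded index has $Y_k\geq(3-4\alpha)M\geq\min_{k'}Y_{k'}+M$. On this event, therefore, $|F|\leq2M$ and $0\leq F-F_0\leq e^{\tau-M}$. It follows that $\|F-F_0\|=\zeta$. Up to a function of degree at most one, $F_0$ is covered by Proposition~\ref{prop:degree} with $b_0=3M$. Thus
\begin{equation}\label{eq:lowdegree}
\|F^{>d}\|=\zeta\qquad\text{and}\qquad\sum_i\|(D_ia_i)^{>d}\|=\zeta .
\end{equation}

Write $F^{\leq d}=F\mathbf 1_{U\leq\alpha M}+F_1$, so that $\|F_1\|=\zeta$. For any function $\varphi$, put $\varphi^\sharp=\sum_{q=0}^m|\sum_{|S|=q}\varphi^{=S}|$. Then $|e^{-t\mathcal L}\varphi|\leq\varphi^\sharp$ for all $t\geq0$, and $\|\varphi^\sharp\|\leq\sqrt{m+1}\,\|\varphi\|$. Consider the random polynomial
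\[
\Phi(t)=\sum_{r=0}^j\frac{(-t\mathcal L)^r}{r!}F^{\leq d}.
\]
On $[0,j/8]$, the Taylor polynomial of degree $j$ of $e^{-x}$ has error at most $(e/8)^{j+1}\leq e^{-j}$. Hence, for $0\leq t\leq j/(8d)$,
\[
|\Phi(t)|\leq|e^{-t\mathcal L}F^{\leq d}|+e^{-j}F^\sharp\leq2M+F_1^\sharp+e^{-j}F^\sharp .
\]
Markov's inequality for polynomials \citep[Chapter 5]{BE} states that $|\Phi'(0)|\leq(2j^2/t_0)\sup_{[0,t_0]}|\Phi|$ when $\Phi$ has degree at most $j$. Since $N=-\Phi'(0)+\mathcal LF^{>d}$, we obtain
\[
|N|\leq32jdM+\Big\{16jd\big(F_1^\sharp+e^{-j}F^\sharp\big)+|\mathcal LF^{>d}|\Big\}.
\]
The term in braces has norm $\zeta$, so $\pr(|N|>M_1)=\zeta$. This gives $\pr(\Omega^c)=\zeta$ and completes the proof of (c). On $\Omega$ we have $\Xi_1\leq0$. On $\Omega^c$, inequalities \eqref{eq:Psi} and \eqref{eq:V} give $\Xi_1\leq9\alpha M+6U$.

\emph{Conclusion.} In both cases, $\Xi_1\leq0$ outside an event of probability $\zeta$, and $\Xi_1\leq9\alpha M+6U$ everywhere. The latter bound implies $Ee^{6\eta\Xi_1}\leq CK$. By Cauchy-Schwarz, $Ee^{3\eta\Xi_1}\leq1+\zeta$.

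\subsubsection{Pairs of candidates}

It remains to treat $\Xi_2$ and $\Xi_3$. Let $\varphi_i=D_i(a'_{\theta,i}-a'_{\theta',i})$, so that $N'_\theta-N'_{\theta'}=\sum_i\varphi_i$. As $\varphi_i^{=S}=0$ unless $i\in S$, Cauchy-Schwarz applied for each $S$ gives
\[
\Big\|\sum_i\varphi_i^{\leq d}\Big\|^2\leq d\sum_i\|\varphi_i^{\leq d}\|^2 .
\]
For the high degrees, let $\psi_i$ be the contribution of candidate $0$ to $\varphi_i$, possibly zero. It is a martingale difference, so $\psi_i^{=S}=0$ unless $\max S=i$. The functions $\psi_i^{>d}$ are therefore orthogonal. By \eqref{eq:lowdegree}, $\sum_i\|(\varphi_i-\psi_i)^{>d}\|=\zeta$. Hence
\[
\Big\|\sum_i\varphi_i^{>d}\Big\|\leq\Big(\sum_i\|\psi_i^{>d}\|^2\Big)^{1/2}+\zeta\leq\Big(\sum_i\|\varphi_i^{>d}\|^2\Big)^{1/2}+\zeta .
\]
Since $D_i$ is a projection, the two bounds yield $E(N'_\theta-N'_{\theta'})^2\leq d\,E|a'_\theta-a'_{\theta'}|^2+\zeta$. Moreover $E|a'_\theta-a'_{\theta'}|^2=E|v'_\theta-v'_{\theta'}|^2$, because $v_i'$ does not depend on $X^i$.

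Passing to the surrogates changes these moments by $\zeta$. Put $\sigma^2=E|\tilde a_\theta-\tilde a_{\theta'}|^2$. Using \eqref{eq:bounded}, both $\Xi=\Xi_2$ and $\Xi=\Xi_3$ satisfy
\[
|\Xi|\leq CM_1,\qquad E\,\Xi\leq-\kappa\sigma^2/3+\zeta,\qquad E\,\Xi^2\leq C(d+\kappa M_1)\sigma^2+\zeta .
\]
From $e^x\leq1+x+x^2$ for $|x|\leq1$ and from \eqref{eq:small}, we conclude that
\[
Ee^{3\eta\Xi}\leq1-\eta\kappa\sigma^2\{1-C(\eta d/\kappa+\eta M_1)\}+\zeta\leq1+\zeta .
\]
This proves Proposition~\ref{prop:single}.\qed

\subsection{Proofs of Theorems \ref{thm:select} and \ref{thm:main}}\label{sec:proofs}

Under a sum over $l$, the quantities $V$, $N$, $\Xi$ and so on refer to vector $l$. We start with two facts used in both proofs.

First, let $\theta_0\in\Theta_K$, and let $*\in\Theta_K^\circ$ be the grid point of its cube. On strings of length $q$, $|\log P_*-\log P_{\theta_0}|\leq(q+1)/(4n^2)$. Hence $|\log p^*_{l,i}-\log p_{l,i}^{\theta_0}|\leq1/n$. Using the exchangeability of the entries of each vector, we get
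\begin{equation}\label{eq:grid}
E\sum_lV_*=R(*)\leq R(\theta_0)+1,\qquad b_l(*)\leq b_l(\theta_0)+1 .
\end{equation}

Second, $|\Theta_K^\circ|\leq e^{CKB\tau}$, so that $\sum_{\theta\in\mathcal C}e^{-\eta\,\pen(\theta)/2}=1+\zeta$. Suppose that $S_l(\theta,\theta')$ is a sum of three functions $\Xi$ of $X_1,\ldots,X_l$, each with $E(e^{3\eta\Xi}\mid X_1,\ldots,X_{l-1})\leq1+\zeta$. H\"older's inequality and successive conditioning give $E\exp(\eta\sum_lS_l)\leq(1+\zeta)^L$. Bounding a maximum of exponentials by their sum and using Jensen's inequality,
\begin{equation}\label{eq:max}
E\max_{\theta,\theta'}\Big\{\sum_lS_l(\theta,\theta')-\frac{\pen(\theta)+\pen(\theta')}2\Big\}\leq\frac{(L+2)\zeta}\eta\leq1 .
\end{equation}

\subsubsection{Proof of Theorem \ref{thm:select}}

By \eqref{eq:VN} and the definition of $\widehat\theta$,
\[
\sum_lV_{\widehat\theta}\leq\sum_l(V_*-N_*)+\pen(*)+\sum_lN_{\widehat\theta}-\pen(\widehat\theta).
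\]
On each vector, $\tilde N_\theta=\Xi_2(\theta,\emptyset)+\Xi_3(\theta,\emptyset)/9+\frac23\kappa|\tilde v_\theta|^2$. The last term is at most $\alpha V_\theta$, by Proposition~\ref{prop:single}(b) and \eqref{eq:compare}. Thus
\[
N_\theta\leq21\alpha V_\theta+\Xi_1(\theta)+\Xi_2(\theta,\emptyset)+\Xi_3(\theta,\emptyset)/9 .
\]
Dividing $\Xi_3$ by $9$ preserves its exponential bound, by Jensen's inequality. We apply \eqref{eq:max} at $\theta=\theta'=\widehat\theta$, and use $EN_*=0$ and \eqref{eq:grid}:
\[
(1-21\alpha)\,E\sum_lV_{\widehat\theta}\leq R(\theta_0)+\pen(K)+2 .
\]
By convexity, $\Risk(\widetilde s)\leq E\sum_lV_{\widehat\theta}$. Since $(1-21\alpha)^{-1}\leq1+\epsilon$, the theorem follows.\qed

\subsubsection{Proof of Theorem \ref{thm:main}}

Let $*$ be any fixed element of $\mathcal C$. Write $\langle\cdot\rangle$ for the average over $(\theta,\theta')$ with weights $\widehat w_\theta\widehat w_{\theta'}$. On each vector, put $H(\theta,\theta')=\sum_ih^2(p_i^\theta,p_i^{\theta'})$.

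\emph{Step 1: the gain from mixing.} Fix $(l,i)$ and omit these indices. The normalizing constant of $g$ is $1-\frac12\langle h^2(p^\theta,p^{\theta'})\rangle$. By concavity of the logarithm, at every category,
\[
2\log\big\langle\sqrt{p^\theta}\big\rangle\geq\Big\langle2\log\frac{\sqrt{p^\theta}+\sqrt{p^{\theta'}}}2\Big\rangle
=\Big\langle\log p^\theta+2\log\cosh\Big(\frac14\log\frac{p^\theta}{p^{\theta'}}\Big)\Big\rangle .
\]
For $|t|\leq\tau$, we have $2\log\cosh(t/4)\geq t^2/(C\tau)\geq18\kappa t^2$. Integrating against $s_l$, summing over $i$ and using convexity,
\begin{equation}\label{eq:gain}
n_l\KL(s_l,\widehat s_l)\leq\big\langle V_\theta-\tfrac12H(\theta,\theta')-18\kappa|v_\theta-v_{\theta'}|^2\big\rangle .
\end{equation}

\emph{Step 2: optimality of the weights.} The derivative of $\crit$ at $\widehat w$ towards the vertex $*$ is nonnegative, that is,
\[
\langle\gamma(\theta)+\pen(\theta)-W(\theta,\theta')\rangle\leq\gamma(*)+\pen(*)-\langle W(\theta,*)\rangle .
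\]
Combining this with \eqref{eq:VN} and \eqref{eq:gain} gives
\begin{equation}\label{eq:basic}
\sum_ln_l\KL(s_l,\widehat s_l)\leq\sum_lV_*+\pen(*)+\Big\langle\sum_l\Gamma(\theta,\theta')-\pen(\theta)\Big\rangle,
\end{equation}
where
\[
\Gamma(\theta,\theta')=N_\theta-N_*-\tfrac12H(\theta,*)-\kappa|a_\theta-a_*|^2+\kappa|a_\theta-a_{\theta'}|^2-18\kappa|v_\theta-v_{\theta'}|^2 .
\]

\emph{Step 3: passing to the surrogates.} By \eqref{eq:compare} and the triangle inequality for $h$, there is an absolute constant $C_0$ such that $V_\theta\leq C_0\tau\{H(\theta,*)+V_*\}$. As $20C_0\alpha\tau\leq1/2$,
\[
-\tfrac12H(\theta,*)\leq-20\alpha(V_\theta-M/4)_++20\alpha(C_0\tau V_*-M/4)_+ .
\]
The inequality $|x+y+z|^2\leq3(|x|^2+|y|^2+|z|^2)$ gives
\begin{align*}
-|a_\theta-a_*|^2&\leq-\tfrac13|\tilde a_\theta-\tilde a_*|^2+|a_\theta-\tilde a_\theta|^2+\rho_*,\\
\langle|a_\theta-a_{\theta'}|^2\rangle&\leq\langle3|\tilde a_\theta-\tilde a_{\theta'}|^2+6|a_\theta-\tilde a_\theta|^2\rangle,\\
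-18\langle|v_\theta-v_{\theta'}|^2\rangle&\leq\langle-6|\tilde v_\theta-\tilde v_{\theta'}|^2+36|v_\theta-\tilde v_\theta|^2\rangle .
\end{align*}
Therefore $\langle\Gamma\rangle\leq\langle\Xi_1(\theta)+\Xi_2(\theta,*)+\Xi_3(\theta,\theta')\rangle+T_*$, where
\[
T_*=\tilde N_*-N_*+\kappa\rho_*+20\alpha(C_0\tau V_*-M/4)_+ .
\]
We insert this in \eqref{eq:basic}. Since $\langle\pen(\theta)\rangle=\langle\pen(\theta)+\pen(\theta')\rangle/2$, we may bound the average by a maximum and apply \eqref{eq:max}:
\begin{equation}\label{eq:final}
\Risk(\widehat s)\leq E\sum_l(V_*+T_*)+\pen(*)+\zeta .
\end{equation}
By Proposition~\ref{prop:single}(b) and \eqref{eq:compare}, $E\rho_*\leq2E|v_*|^2\leq6\tau EV_*$. Hence
\begin{equation}\label{eq:T}
ET_*\leq C\alpha\tau EV_*+\zeta=(C\epsilon/A)EV_*+\zeta .
\end{equation}

\emph{Step 4: proof of \eqref{eq:main}.} Take for $*$ the grid point of $\theta_0\in\Theta_K$, and let $b=b_l(*)$.

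If $b\leq\alpha M$, Proposition~\ref{prop:single}(c) shows that $\rho_*=0$ and $C_0\tau V_*\leq6C_0\alpha\tau M\leq M/4$ outside an event of probability $\zeta$. Then $ET_*=\zeta$.

If $b>\alpha M=\Lambda^3/\epsilon$, the same proposition gives $EV_*\leq6b+\zeta\leq12(b-\tau^3-1)+\zeta$, and we apply \eqref{eq:T}.

In both cases, by \eqref{eq:grid},
\[
ET_*\leq\epsilon(b-\tau^3-1)_++\zeta\leq\epsilon\big(b_l(\theta_0)-\tau^3\big)_++\zeta .
\]
Inequality \eqref{eq:main} now follows from \eqref{eq:final} and \eqref{eq:grid}.

\emph{Step 5: proof of \eqref{eq:safe}.} Take $*=0$. By \eqref{eq:final} and \eqref{eq:T}, $\Risk(\widehat s)\leq(1+\epsilon)E\sum_lV_0+1$. By the chain rule, $E\sum_lV_0$ is the Kullback-Leibler divergence from the true law of the data to $Q$.

Under a component drawn uniformly on the simplex, all count vectors of a string $x$ of length $q\leq n$ are equally likely, and there are at most $(n+1)^{B-1}$ of them. For any $f$, the product $\prod_if(x^i)$ is at most the inverse of the number of strings with the same counts as $x$. The probability of $x$ is therefore at least $(n+1)^{-(B-1)}\prod_if(x^i)$. Applying this to each cluster, we get for all $K$, $f$ and $(k_l)$
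\[
Q(X_1,\ldots,X_L)\geq2^{-K}K^{-L}(n+1)^{-K(B-1)}\prod_{l,i}f_{k_l}(X_l^i).
\]
Thus $E\sum_lV_0\leq\sum_ln_l\KL(s_l,f_{k_l})+L\log K+KB\log(n+1)$.\qed

\subsection{Proofs for Section \ref{sec:corpus}}

For any mixture $\theta$ with $K\leq L$ components, define $\bar\theta\in\Theta_K$ by
\[
\bar f_k=(1-Be^{-\tau})f_k+e^{-\tau},\qquad\bar\pi_k=(1-Ke^{-\tau})\pi_k+e^{-\tau}.
\]
Then $\KL(f_k,\bar f_k)\leq2Be^{-\tau}\leq1/n$. If each $s_l$ is one of the $f_k$, we have $b_l(\bar\theta)\leq1$, and \eqref{eq:main} gives $\Risk(\widehat s)\leq R(\bar\theta)+\pen(K)+2$.

\subsubsection{Proof of Corollary \ref{cor:random}}

Because $p^\theta$ is the posterior mean of $f_{Z_l}$,
\[
ER(\bar\theta)-R^\star=\sum_ln_lE\,\KL\big(p^\theta_{l,n_l},p^{\bar\theta}_{l,n_l}\big).
\]
By the chain rule, each expectation is at most the divergence between $P_\theta$ and $P_{\bar\theta}$ on strings of length $n_l$. This divergence is at most $2(n_lB+K)e^{-\tau}$. Hence
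\begin{equation}\label{eq:floor}
ER(\bar\theta)\leq R^\star+4n^2Be^{-\tau}\leq R^\star+10^{-3},
\end{equation}
which proves the first claim.

A vector of length $m$ contributes $m\iota_m$ to $R^\star$, where $\iota_i$ is the mutual information between $Z$ and $X^i$ given $X^1,\ldots,X^{i-1}$. Writing $\mathrm{Ent}$ for Shannon entropy, $\iota_i=\mathrm{Ent}(X^i\mid X^1,\ldots,X^{i-1})-\mathrm{Ent}(X^1\mid Z)$. This sequence is nonincreasing by exchangeability. For $0\leq q<m$, it follows that
\[
(m-q)\iota_m\leq\sum_{i=q+1}^m\iota_i\leq\mathrm{Ent}(Z\mid X^1,\ldots,X^q).
\]
The choice $q=0$ gives the first bound in \eqref{eq:bayes}.

For the second, take $q=\lfloor m/2\rfloor$, and let $u$ be the posterior given $q$ entries. From $\log(1+x)\leq\sqrt x$ we get
\begin{equation}\label{eq:posterior}
\log(1/u_k)\leq\sum_{k'\neq k}(u_{k'}/u_k)^{1/2}.
\end{equation}
Taking $k=Z$ and integrating bounds the conditional entropy by $\sum_{k\neq k'}\sqrt{\pi_k\pi_{k'}}\{1-h^2(f_k,f_{k'})/2\}^q$.\qed

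\subsubsection{Proof of Corollary \ref{cor:separated}}

Let $\theta$ be the uniform mixture of the $K$ values, and suppose that $s_l=f_k$. If $u$ is the posterior under $\bar\theta$ given $n_l-1$ entries, then $\KL(f_k,p^{\bar\theta}_{l,n_l})\leq1/n+\log(1/u_k)$. For $k'\neq k$,
\[
E_{f_k}(\bar f_{k'}/\bar f_k)^{1/2}\leq\sum_y\big\{f_k(y)(f_{k'}(y)+2e^{-\tau})\big\}^{1/2}\leq e^{-\delta/2}+n^{-3}.
\]
By \eqref{eq:posterior},
\[
E\log(1/u_k)\leq K\big(e^{-\delta/2}+n^{-3}\big)^{n_l-1}\leq K\big(e^{-(n_l-1)\delta/2}+3n^{-2}\big).
\]
Summing over $l$ gives $R(\bar\theta)\leq K\sum_ln_le^{-(n_l-1)\delta/2}+4$.\qed

\subsubsection{Proof of Proposition \ref{prop:lower}}

(a) Draw $f_1,\ldots,f_K$ independently and uniformly on the simplex. Set $s_l=f_l$, and let $\theta$ be their uniform mixture.

The posterior of $f_l$ is Dirichlet, with parameters $\nu_y\geq1$ of sum $\nu=m+B$. Its mean minimizes the posterior loss. With $\psi$ the digamma function, the minimum equals
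\[
\sum_y\frac{\nu_y}\nu\{\psi(\nu_y+1)-\log\nu_y\}-\{\psi(\nu+1)-\log\nu\}\geq\frac{5B/12-1/2}{\nu}\geq\frac B{12m}.
\]
Here we used $\frac1{2x}-\frac1{12x^2}\leq\psi(x+1)-\log x\leq\frac1{2x}$. Every estimator thus has average total risk at least $KB/12$.

Since the lengths are equal, $R(\bar\theta)$ coincides with its average under uniform random labels. By \eqref{eq:floor} and \eqref{eq:bayes}, with $q=\lfloor m/2\rfloor$,
\[
R(\bar\theta)\leq10^{-3}+2\sum_{k\neq k'}e^{-qh^2(f_k,f_{k'})/2}.
\]
Now $h^2(f_k,f_{k'})\geq(f_k(1)-f_{k'}(1))^2/4$, and $f_k(1)$ has a density bounded by $B$. The average of $R(\bar\theta)$ is therefore at most $10^{-3}+2K^2B(8\pi/q)^{1/2}\leq10^{-3}+KB/24$. The average of $\Risk(\check s)-R(\bar\theta)$ is then at least $KB/25$, and so is its value for some $f_1,\ldots,f_K$.

(b) Take the single component $(1/2,1/2)$, and the equal mixture of $(1,0)$ and $(0,1)$. In both cases the posterior mean given $X_l$ is $s_l$, and the data are independent fair bits. Let $x=\check s_l(X_l^1)$. The loss on vector $l$ is at least $2(x-1/2)^2$ in the first model, by Pinsker's inequality. It is $-\log x\geq1-x$ in the second. These two lower bounds add up to at least $3/8$, so the two risks add up to at least $3L/8$.\qed

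\end{document}
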